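# Exponential Succinctness of Certified Implicit Networks via Non-Euclidean Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit network defines its output through a fixed-point equation. It is natural to ask whether every such network can be replaced by a feedforward network of comparable size. Existing lower bounds restrict the depth of the replacement.

We answer the question for networks with an $\ell_\infty$ robustness certificate, unconditionally and at every depth. We construct a binary classification problem on $[-1,1]^r$ and a max–min implicit network with $O(r)$ weights such that (i) a matrix-measure bound certifies every data point at radius $1-o(1)$, which is asymptotically the largest possible, and (ii) no feedforward network of size $2^{r^{c}}$ reaches $51\%$ certified accuracy at radius $\rho$, under interval bound propagation or a layerwise Lipschitz bound. Here $\rho>0$ is an arbitrarily small prescribed constant and $c=c(\rho)>0$. The feedforward network may use arbitrary real weights and continuous activations. The lower bound remains superpolynomial for $\rho=O(\log\log r/\log r)$, and unrolling the averaged iteration attains it up to a factor polynomial in $r$.

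## 1 Introduction

Implicit, or equilibrium, networks replace a stack of layers by a fixed-point equation [3, 4]. They contain feedforward networks as a special case. Ling et al. [14] highlight two basic questions about the converse: do implicit networks have an advantage over explicit ones, and does a given implicit network have an explicit equivalent? Unrolling a solver always gives an explicit approximation, so the issue is its size.

Superpolynomial lower bounds for approximation by unrestricted deep networks run into the open problems of general circuit complexity. In robust learning, however, a network must come with a certificate. Jafarpour, Davydov, Proskurnikov and Bullo [11] certify implicit networks through the $\ell_\infty$ matrix measure of their weights. The standard scalable certificates for feedforward networks are products of layer norms [1] and interval bound propagation (IBP) [7]. We therefore ask whether a small certified implicit network always has a small certified feedforward replacement, possibly with a much smaller certified radius.

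We show that it does not. The construction rests on the main observation of [11]: the sensitivity of an equilibrium is governed by a one-sided Lipschitz constant. If $\mathsf T$ is nonexpansive, then $K(\mathsf T-\mathsf I)$ has one-sided Lipschitz constant at most zero for every gain $K\ge0$. A feedback loop can thus accumulate an exponentially small drift at no cost to its certificate. We prove that a certified feedforward network cannot imitate this effect cheaply.

### Related works

**Implicit and explicit models.** Wu et al. [23] separate equilibrium networks of width $m$ from feedforward networks of depth $O(m^\alpha)$, $\alpha<1$. Ling et al. [14] find shallow explicit equivalents at the level of kernels, for Gaussian mixture data. Liu et al. [15] show that regular implicit operators represent all locally Lipschitz maps. Interval certificates for implicit networks are developed in [12, 22].

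**Expressivity of certified networks.** Without a size limit, norm-constrained sorting networks approximate every Lipschitz function [1], and IBP-certified networks approximate every continuous function [2]. Known limitations include the computational hardness of constructing interval approximators [21], impossibility results for exact or shallow interval certification [17], and depth lower bounds for MaxMin networks [24].

**Monotone circuits and games.** Exponential lower bounds for monotone real circuits originate in [9, 19]. The connection between three-valued propagation and monotone circuits is due to Ikenmeyer et al. [10]. Our circuit argument adapts the lifting method of Garg et al. [6], with spread families as in [16]. Its path-extending adversary is of a kind familiar from resolution lower bounds [20]. Our implicit block solves a discounted game, and we analyze it with classical potential arguments [8, 25]. Fijalkow et al. [5] prove lower bounds for solving mean-payoff games by separating automata.

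### Contributions

First, we construct two random sets that a fixed-point equation with zero matrix measure separates. We prove that a monotone circuit of size $s$ separates them with advantage at most $8s2^{-k}$, where the equation has size polynomial in $k$. Second, we introduce a recursive encoding that turns this average-case bound into an arbitrarily large gap in certified radius. A direct encoding of a monotone lower bound gives only a bounded gap. Finally, we deduce the separation and show that it is tight in the condition number of the implicit network, up to polynomial factors in the dimension. All proofs are in the appendices.

## 2 Review material

**Matrix measures.** The $\ell_\infty$ matrix measure of a square matrix is
$$\mu_\infty(A)=\max_i\Big(a_{ii}+\sum_{j\ne i}|a_{ij}|\Big).$$

**Implicit networks.** For an input $u\in\mathbb R^r$ and a state $x\in\mathbb R^n$, consider
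$$x=\mathsf F(x,u):=\Phi(A_1x+b_1,\;A_2x+b_2)+Bu. \tag{1}$$
Each coordinate of $\Phi$ takes either the maximum or the minimum of the corresponding coordinates of its two arguments. The output $f(u)$ is one designated coordinate of the solution. Since $\max(s,t)=s+\mathrm{ReLU}(t-s)$, this is a ReLU equilibrium layer with a skip connection.

Let $\gamma=\max\{\mu_\infty(A_1),\mu_\infty(A_2)\}$, and let $K\ge0$ be the least number such that all diagonal entries of $A_1,A_2$ are at least $-K$. For $\gamma<1$, the *condition number* is $\kappa=(1+K)/(1-\gamma)$.

**Feedforward networks and certificates.** A feedforward network $g$ of *size* $s\ge1$ is a sequence of $s$ gates, the last of which is the output. Each gate applies an arbitrary continuous function $\mathbb R^2\to\mathbb R$ to input coordinates or earlier gates. Ordinary architectures fit this model with size proportional to their number of connections, activations and comparisons.

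Given an input box, IBP assigns to each gate the exact image of the product of the intervals of its arguments. We say that $g$ is *certified positive* on the box if the output interval lies in $(0,\infty)$, and similarly for negative. Certification passes to sub-boxes. A labeled point is *certified at radius* $\rho$ if its label is certified on the closed $\ell_\infty$ ball of radius $\rho$ around it.

Consider a layered network with weights $W_l$ whose activations are nonexpansive scalar functions, maxima, minima or sorting. By induction, its output interval lies within $\rho\prod_l\|W_l\|_\infty$ of $g(u)$. Hence every lower bound for IBP also applies to the layerwise Lipschitz certificate.

The next lemma adapts [11, Theorems 2 and 3] to (1).

**Lemma 1 (Well-posedness, Lipschitz bound, and unrolling).** *Suppose $\gamma<1$. Let $\alpha=1/(1+K)$ and $\mathsf F_\alpha(x,u)=(1-\alpha)x+\alpha\mathsf F(x,u)$. Then*

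1. *$\mathsf F_\alpha(\cdot,u)$ is an $\ell_\infty$ contraction with factor $1-1/\kappa$, so (1) has a unique solution;*
2. *$f$ is Lipschitz with constant $L=\|B\|_\infty/(1-\gamma)$;*
3. *for the feedforward network given by any number of iterations of $\mathsf F_\alpha$ from $0$, the IBP output interval at radius $\rho$ lies within $L\rho$ of the nominal output.*

**Monotone circuits.** Let $E$ be a finite set. A *monotone circuit* of size $s$ is a sequence $G_1,\dots,G_s$ of real functions of a subset $X\subseteq E$, with output $G=G_s$. Each $G_j$ has at most four predecessors, chosen among the bits $\mathbf 1[e\in X]$ and the earlier functions. We require $G_j(X)\le G_j(X')$ whenever the same inequality holds for all its predecessors. This includes the usual monotone real circuits.

## 3 Two random sets separated by a fixed-point equation

Throughout, $k$ is an integer exceeding a sufficiently large absolute constant, and
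$$M=2^k,\qquad N=k^7,\qquad m=k^{23},\qquad V=\{0,1,\dots,N\}.$$
Elements of $V$ are *sites*, and elements of $[m]=\{1,\dots,m\}$ are *indices*. A *potential* is a map $p:V\to\{0,\dots,M-1\}$ with $p_0=0$.

The set $E$ consists of three kinds of *literals*, where $v,w\in V$, $i,i'\in[m]$, $0\le l\le k$ and $c\in\{0,1\}$:

- root literals $(i)$, with *scope* $\{0\}$;
- link literals $(v,i,w,i')$, with scope $\{v,w\}$;
- digit literals $(v,i,w,l,c)$, with scope $\{v\}$.

Thus $k^{60}\le|E|\le k^{61}$.

For $a\in[m]^V$ and a potential $p$, define $P(a,p)\subseteq E$ by the table below. For a map $\beta:V\times[m]\to V\cup\{\bot\}$ and a potential $q$, define $Z(\beta,q)\subseteq E$ likewise. Here $\mathrm{bit}_l$ is the coefficient of $2^l$ in the binary expansion.

| Literal | Belongs to $P(a,p)$ when | Belongs to $Z(\beta,q)$ when |
|---|---|---|
| $(i)$ | $i=a_0$ | $\beta(0,i)=\bot$ |
| $(v,i,w,i')$ | $i=a_v$ and $i'=a_w$ | $\beta(v,i)=w$ and $\beta(w,i')=\bot$ |
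| $(v,i,w,l,c)$ | $i=a_v$ and $c=\mathrm{bit}_l(M+p_v-p_w)$ | $\beta(v,i)=w$ and $c\ne\mathrm{bit}_l(M+q_v-q_w-1)$ |

Both encoded integers lie in $[0,2M-1]$. We write $P$ and $Z$ for the random sets obtained from independent uniform $a,p,\beta,q$.

The two sets always intersect. Otherwise the walk $v\mapsto\beta(v,a_v)$ from $0$ would never stop, and $p_v-q_v$ would increase by one at each step. The following network exploits this drift.

### 3.1 An implicit block with zero matrix measure

A *damped neuron* with gain $K$ is an equation
$$x_i=\tfrac{K}{K+1}\operatorname{op}(x_j+\theta,\;x_{j'}+\theta'),\qquad \operatorname{op}\in\{\max,\min\}.$$
Equivalently,
$$x_i=\operatorname{op}\big(K(x_j-x_i+\theta),\;K(x_{j'}-x_i+\theta')\big). \tag{2}$$
Each of the two weight rows in (2) contributes $0$ to the matrix measure, whatever the value of $K$.

Given values $(x_e)_{e\in E}$ and $\delta>0$, the *block* is the cyclic system
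$$
\begin{aligned}
h(v,i)&\leftarrow\min_{w}\;h(v,i,w,0),\\
h(v,i,w,l)&\leftarrow\max_{c}\,\min\{x_{(v,i,w,l,c)},\;h(v,i,w,l+1)+\delta c2^l\},\qquad 0\le l\le k,\\
h(v,i,w,k+1)&\leftarrow\max_{i'}\,\min\{x_{(v,i,w,i')},\;h(w,i')-\delta(M-\tfrac12)\},\\
\mathrm{out}&\leftarrow\max_i\,\min\{x_{(i)},\;h(0,i)\}.
\end{aligned}\tag{3}
$$
Each formula is implemented by a binary tree of damped neurons. There is one minimum and at most one maximum per literal, and at most $|E|$ further minima in the first line. The block therefore has at most $3|E|$ neurons.

**Theorem 2 (Separation by an implicit block).** *Let $K\ge12|E|/\delta$. For all $a,p,\beta,q$, the solution of (3) satisfies:*

1. *if $\lambda\le1$ and $x_e\ge\lambda$ for all $e\in P(a,p)$, then $\mathrm{out}\ge\lambda-2\delta M$;*
2. *if $\lambda\ge-1$ and $x_e\le\lambda$ for all $e\in Z(\beta,q)$, then $\mathrm{out}\le\lambda+2\delta M$.*

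### 3.2 A lower bound without feedback

Although $E\setminus Z$ never contains $P$, it appears stochastically larger than $P$ to every small monotone circuit.

**Theorem 3 (Domination for monotone circuits).** *Every monotone circuit $G$ of size $s$ satisfies*
$$\Pr[G(P)>0]\le\Pr[G(E\setminus Z)>0]+8s\,2^{-k}.$$

## 4 Amplification of the gap in certified radius

The direct way to use Theorem 3 is to encode each literal by one coordinate. A positive point takes one of two values according to membership in $P$, and a negative point one of two values according to membership in $Z$. The values must be close in the three cases where the literal is outside $P\cap Z$. By the triangle inequality, they are then at most three times as far apart in the fourth case. We pass this barrier by recursion, filling the unused parts of a positive point with shifted negative points.

Fix an integer $D\ge2$. The coordinates are the sequences $\mathbf e=(e_1,\dots,e_D)\in E^D$, so $r=|E|^D$. Regard their prefixes as the nodes of a tree, and write $\mathbf e_{<j}=(e_1,\dots,e_{j-1})$. Attach independent copies $P_\nu,Z_\nu$ of $P,Z$ to every internal node $\nu$.

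A node $(e_1,\dots,e_h)$ is *selected* if $e_j\in P_{\mathbf e_{<j}}$ for all $j\le h$. For an unselected leaf, let $J(\mathbf e)$ be the first index at which this condition fails. For $0\le h\le D$, put
$$c_h(\mathbf e)=1-\frac2D\,\#\{j>h:\ e_j\in Z_{\mathbf e_{<j}}\}.$$
Define random vectors in $[-1,1]^r$ by
$$
u^-_{\mathbf e}=c_0(\mathbf e),\qquad
u^+_{\mathbf e}=\begin{cases}1,&\mathbf e\text{ selected},\\ c_{J(\mathbf e)}(\mathbf e)-1/D,&\text{otherwise}.\end{cases}\tag{4}
$$

**Theorem 4 (Radius amplification).** *Let $P,Z$ be any independent random subsets of a finite set $E$ with $|E|\ge2$. Suppose that $\Pr[G(P)>0]\le\Pr[G(E\setminus Z)>0]+\varepsilon$ for every monotone circuit $G$ of size at most $2s$. Then every feedforward network $g$ of size $s$ satisfies*
$$\Pr\big[g\text{ is certified positive at radius }1/D\text{ around }u^+\big]\le\Pr[g(u^-)>0]+r\varepsilon.$$

Thus a small network that certifies the positive class must actually misclassify the negative class.

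## 5 Separation of implicit and feedforward networks

Let $\mathcal D$ be the equal mixture of $(u^+,+1)$ and $(u^-,-1)$. *Certified accuracy* is the probability that a sample from $\mathcal D$ is certified.

**Theorem 5 (Exponential separation).** *For all sufficiently large $k$ and all $D\ge2$, the distribution $\mathcal D$ has dimension $k^{60D}\le r\le k^{61D}$ and the following properties.*

1. *There is an implicit network (1) with at most $7r$ neurons, $O(r)$ nonzero integer weights of $O(k+\log D)$ bits, $\gamma=0$, $\|B\|_\infty=1$, and $2^k\le\kappa\le25r^22^k$. It satisfies $f(u^+)\ge1-1/k$ and $f(u^-)\le-1+1/k$ with probability one. Its Lipschitz bound therefore certifies every data point at every radius below $1-1/k$.*
2. *Every feedforward network of size $s$ has certified accuracy at most $\frac12+8rs\,2^{-k}$ at radius $1/D$.*
3. *Unrolling the averaged iteration gives a feedforward network of size $O(r\kappa\log\kappa)$ that certifies every data point at every radius below $1-2/k$.*

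No classifier is robust on both classes at radius $1$, because every such ball contains the origin.

**Corollary 6 (Small radii and large Lipschitz budgets).**

1. *Fix $\rho>0$ and $D\ge\max\{2,1/\rho\}$. For large $k$, certified accuracy $0.51$ at radius $\rho$ requires feedforward size at least $2^{r^{1/(62D)}}$.*
2. *For $D=\lfloor\sqrt k\rfloor$, certified accuracy $0.51$ at radius $1/D=\Theta(\log\log r/\log r)$ requires size $r^{\omega(1)}$.*
3. *Let $g$ be a layered network as in Section 2, of size $s$, with $\prod_l\|W_l\|_\infty\le D/4$. Then $|g(u)-f(u)|>1/2$ with probability at least $\frac12-8rs\,2^{-k}$ under $\mathcal D$, although $f$ is certified $1$-Lipschitz.*

## 6 Theoretical comparisons

**Earlier separations.** The lower bounds in [23, 24] concern depth. Theorem 5 bounds total size at every depth, and holds on average. Unlike the result of [23], it requires the feedforward network to be certifiable. Liu et al. [15] argue that a global Lipschitz constraint undercuts the advantage of implicit models. Theorem 5 shows that an exponential advantage survives when both models must carry a certificate.

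**Conditioning and evaluation.** A large condition number is necessary for any such separation, since Lemma 1 unrolls a well-conditioned network efficiently. For our family, the smallest feedforward network with certified accuracy $0.51$ at radius $1/D$ has size between $\Omega(\kappa/r^3)$ and $O(r\kappa\log\kappa)$.

The implicit certificate does not depend on which solver finds the equilibrium. Our equilibrium is the value of a discounted game. Such games reduce to stochastic games [25], for which a quasipolynomial algorithm has recently been announced [18]. None of our proofs uses that algorithm.

**Scope.** The implicit network uses maxima and minima of two affine functions, whereas the architecture of [11] uses scalar activations. We make no claim for that narrower class. The lower bound does not cover verifiers based on linear or semidefinite programming. We have not optimized the exponents.

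## 7 Conclusion

A certified implicit network of linear size need not have a certified feedforward replacement of polynomial size, even after giving up an arbitrarily large constant factor in radius. It remains open whether the loss in radius can be polynomial in the dimension, and whether the separation extends to stronger convex relaxations.

## Appendix A Proofs for the implicit network

**Proof of Lemma 1.** Maxima and minima commute with positive scaling and with adding a common term. Hence
$$\mathsf F_\alpha(x,u)=\Phi(\bar A_1x+\alpha b_1,\;\bar A_2x+\alpha b_2)+\alpha Bu,\qquad \bar A_j=(1-\alpha)I+\alpha A_j.$$
The diagonal of $\bar A_j$ is nonnegative, so
$$\|\bar A_j\|_\infty=1-\alpha+\alpha\mu_\infty(A_j)\le1-1/\kappa.$$
Maxima and minima are nonexpansive, which proves part 1.

If two inputs are at distance $\rho$, the distance $R$ between their equilibria satisfies $R\le(1-1/\kappa)R+\alpha\|B\|_\infty\rho$. This gives part 2.

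Let $R_t$ be the largest distance from an IBP endpoint to the nominal state after $t$ iterations. Then $R_0=0$ and $R_{t+1}\le(1-1/\kappa)R_t+\alpha\|B\|_\infty\rho$. This gives part 3. ∎

**Proof of Theorem 2.** Multiplication by $K/(K+1)$ turns a lower bound $t\le1$ into a lower bound $t-1/(K+1)$. It turns an upper bound $t\ge-1$ into an upper bound $t+1/(K+1)$. The formulas leading from the neurons $h(w,i')$ to a neuron $h(v,i)$, or to $\mathrm{out}$, have depth at most $3|E|$. We may therefore propagate such bounds without damping and correct the result by $3|E|/(K+1)\le\delta/4$.

For part 1, let
$$\tau=\min\Big\{\lambda-\delta M,\ \min_v\big(h(v,a_v)-\delta p_v\big)\Big\}.$$
Fix $v,w$ and take $i=a_v$ in (3). Follow the branch $i'=a_w$ and the branches given by the bits of $M+p_v-p_w$. The resulting lower bounds start at $\tau+\delta(p_w-M+\frac12)$ and increase to $\tau+\delta(p_v+\frac12)$, which is at most $\lambda$. Every literal encountered lies in $P(a,p)$, so the minima with these literals preserve the bounds. Since $w$ is arbitrary,
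$$h(v,a_v)\ge\tau+\delta p_v+\delta/4\qquad\text{for every }v.$$
Thus the second term in the definition of $\tau$ exceeds $\tau$, and so $\tau=\lambda-\delta M$. The branch $i=a_0$ gives $\mathrm{out}\ge\lambda-\delta M-\delta/4$.

For part 2, call $(v,i)$ *live* if $\beta(v,i)\ne\bot$, and let
$$\tau=\max\Big\{\lambda+\delta M,\ \max_{(v,i)\text{ live}}\big(h(v,i)-\delta q_v\big)\Big\}.$$
Fix a live pair $(v,i)$ and put $w=\beta(v,i)$. In the third line of (3), a branch with $(w,i')$ not live is at most $\lambda$, because its literal lies in $Z(\beta,q)$. Every other branch is at most $\tau+\delta(q_w-M+\frac12)$, a number that is at least $\lambda$.

In the second line, the branch that disagrees with the bit of $M+q_v-q_w-1$ is at most $\lambda$. The other branch increases the bound by $\delta c2^l$. Summing over $l$ and correcting for damping gives
$$h(v,i)\le\tau+\delta q_v-\delta/4\qquad\text{for every live }(v,i).$$
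Hence $\tau=\lambda+\delta M$. For each $i$, either $(0,i)$ is live or the root literal $(i)$ lies in $Z(\beta,q)$. Therefore $\mathrm{out}\le\lambda+\delta M+\delta/4$. ∎

## Appendix B Proof of Theorem 3

Let $\Omega$ be the set of pairs $\omega=(a,p)$, with the uniform probability measure.

### B.1 Local consistency

Given $\omega$ and $(\beta,q)$, write $\sigma(v)=\beta(v,a_v)$ and $z=p-q$. For $S\subseteq V$, the *active sites* are
$$\mathrm{Act}(S)=\{0\}\cup\bigcup_{v\in S,\ \sigma(v)\ne\bot}\{v,\sigma(v)\}.$$
We call $\omega$ *$t$-consistent on $S$* if

- (C1) $\sigma(v)\ne\bot$ for all $v\in S\cap\mathrm{Act}(S)$;
- (C2) $z_{\sigma(v)}=z_v+1$ for all $v\in S$ with $\sigma(v)\ne\bot$;
- (C3) $0\le z_v\le t$ for all $v\in\mathrm{Act}(S)$.

Consistency is preserved when $S$ shrinks or $t$ grows. Every $\omega$ is $0$-consistent on $\emptyset$.

If $\omega$ is consistent on the scope of a literal $e$, then
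$$e\notin P(\omega)\cap Z(\beta,q). \tag{5}$$
For root and link literals this follows from (C1). For a digit literal with $\sigma(v)=w$, condition (C2) gives $p_v-p_w=q_v-q_w-1$, so the two encoded integers coincide.

### B.2 Two probabilistic lemmas

A nonempty set $X\subseteq[m]^V$ is *$\Lambda$-spread outside $S$* if its elements agree on $S$ and, for every $I\subseteq V\setminus S$, each assignment to $I$ is taken by at most a fraction $(\Lambda/m)^{|I|}$ of $X$.

**Lemma 7 (Prescribing successors).** *Let $X$ be $16$-spread outside $S$, where $|S|\le k$. Fix $\sigma':V\setminus S\to V\cup\{\bot\}$. With probability $1-e^{-\Omega(k^9)}$ over $\beta$, some $a\in X$ satisfies $\beta(v,a_v)=\sigma'(v)$ for all $v\notin S$.*

*Proof.* We use Janson's inequality [13, Theorem 2.14]. Consider a family of sets, and a random subset that includes elements independently. Let $\mu$ be the expected number of members it contains. Let $\bar\Delta$ be the sum, over ordered intersecting pairs of members including equal pairs, of the probability that it contains both. Then it contains no member with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

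Apply this to the random set $\{(v,i):v\notin S,\ \beta(v,i)=\sigma'(v)\}$, whose inclusion probability is $1/(N+2)$, and to the members $\{(v,a_v):v\notin S\}$ for $a\in X$. With $a,a'$ independent and uniform in $X$,
$$\frac{\bar\Delta}{\mu^2}\le\sum_{\emptyset\ne I\subseteq V\setminus S}(N+2)^{|I|}\Pr[a_I=a'_I]\le\Big(1+\frac{16(N+2)}m\Big)^{N+1}-1=O(k^{-9}).\qquad∎$$

**Lemma 8 (Prescribing potential differences).** *Fix the values of a potential on a set $C\ni0$. Let $Y$ have density at least $2^{-k^2}$ among the potentials with these values. Let $V_1,\dots,V_R\subseteq V\setminus C$ be disjoint sets of size $\ell=k^4$, where $R=8k(k+1)$. Fix integers $d_1,\dots,d_R\in[0,M/4]$. With probability $1-2^{-\Omega(k^4)}$ over $q$, there are $p\in Y$ and $w_j\in V_j$ such that $p_{w_j}-q_{w_j}=d_j$ for all $j$.*

*Proof.* We process the sets $V_j$ in order, fixing one further value of $p$ at each step. Suppose that $Y$ has density at least $\theta$ given the values fixed so far.

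For $w\in V_j$, call a value *heavy* if fixing $p_w$ to it leaves density at least $\theta/(2\ell)$. Let $\eta_w$ be the fraction of heavy values. The elements of $Y$ that take a non-heavy value somewhere in $V_j$ have total density at most $\theta/2$. Hence $\prod_{w\in V_j}\eta_w\ge\theta/2$.

The values $q_w$, $w\in V_j$, are uniform and independent of each other and of the earlier steps. The number $q_w+d_j$ is a heavy value with probability at least $\eta_w-1/4$. Since $\eta(5/4-\eta)\le25/64<1/2$, the probability that this fails for every $w\in V_j$ is at most
$$\prod_{w\in V_j}(5/4-\eta_w)\le\frac{2^{-\ell}}{\prod_w\eta_w}\le\frac{2^{1-\ell}}\theta.$$
Otherwise, choose a successful $w_j$ and fix $p_{w_j}=q_{w_j}+d_j$. The density remains at least $\theta/(2\ell)$.

The total failure probability is at most $R\,2^{1-\ell}(2\ell)^R2^{k^2}=2^{-\Omega(k^4)}$. If all steps succeed, the final density is positive. ∎

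### B.3 Resampling

The next lemma treats one gate. It makes the input consistent on the sites relevant to the predecessors of the gate, without decreasing the value of the gate.

**Lemma 9 (Resampling).** *Let $\Omega'\subseteq\Omega$ and $\varphi:\Omega'\to\mathbb R$. For each $\omega\in\Omega'$, let $T(\omega)\subseteq V$ have size at most $4k$. There are $\Omega''\subseteq\Omega'$ and sets $S(\omega)$ of size at most $k$, for $\omega\in\Omega''$, chosen independently of $(\beta,q)$, such that:*

1. *$\Omega'\setminus\Omega''$ has measure at most $2\cdot8^{-k}$;*
2. *$S(a,p)=\emptyset$ whenever $\{a':(a',p)\in\Omega',\ \varphi(a',p)\ge\varphi(a,p)\}$ has density at least $1/8$ in $[m]^V$;*
3. *with probability at least $1-4^{-k}$ over $(\beta,q)$, the following holds for all integers $0\le t<M/4$ and all $\omega\in\Omega''$. If $\omega$ is $t$-consistent on $S(\omega)$, then some $\omega'\in\Omega'$ with $\varphi(\omega')\ge\varphi(\omega)$ is $(t+1)$-consistent on $T(\omega')$.*

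*Proof.* **Step 1: freedom in the indices.** Call $\omega=(a,p)\in\Omega'$ *anchored* if there are $S$ with $|S|\le k$ and a set $X$, $8$-spread outside $S$, such that every $a'\in X$ satisfies
$$a'_S=a_S,\qquad(a',p)\in\Omega',\qquad\varphi(a',p)\ge\varphi(\omega).$$
For each anchored $\omega$, fix such a pair $S(\omega),X(\omega)$, taking $S(\omega)=\emptyset$ whenever possible. A set of density at least $1/8$ is $8$-spread outside $\emptyset$, so part 2 holds.

Fix $p$, and let $W$ be the set of $a$ for which $(a,p)\in\Omega'$ is not anchored. Suppose that $W$ has density greater than $8^{-k}$. Choose a maximal set $S$ for which some assignment to $S$ is taken by at least a fraction $(8/m)^{|S|}$ of $W$. Then $8^{-k}(8/m)^{|S|}\le m^{-|S|}$, so $|S|\le k$. By maximality, the elements of $W$ with this assignment form a set that is $8$-spread outside $S$. Its element with the least value of $\varphi$ is anchored, a contradiction. We discard the unanchored points, losing measure at most $8^{-k}$.

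**Step 2: freedom in the potential.** A *class* $\Gamma$ is specified by a set $S$ of size at most $k$, indices on $S$, a set $C\ni0$ of size at most $2k+1$, and potential values on $C$. It consists of the anchored points $\omega$ with $S(\omega)=S$ that have these indices and values. For $\omega\in\Gamma$, put
$$Y(\Gamma,\omega)=\{p':\ (a',p')\in\Gamma\text{ and }\varphi(a',p')\ge\varphi(\omega)\text{ for some }a'\}.$$
Call $\omega$ *rare in $\Gamma$* if this set has density below $2^{-k^2}$ among the potentials with the specified values on $C$.

Let $\omega_0$ minimize $\varphi$ among the rare points of $\Gamma$. The potential of every rare point of $\Gamma$ lies in $Y(\Gamma,\omega_0)$. Summing over the values on $C$, the rare points therefore have measure at most $2^{-k^2}$ for each choice of $S$, its indices, and $C$. There are $2^{O(k\log k)}$ such choices. Let $\Omega''$ consist of the anchored points that are not rare in any class. For large $k$, part 1 follows.

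For each class $\Gamma$ that meets $\Omega''$, put $Y_\Gamma=Y(\Gamma,\omega_\Gamma)$, where $\omega_\Gamma$ maximizes $\varphi$ on $\Gamma\cap\Omega''$. This set has density at least $2^{-k^2}$.

**Step 3: typical $(\beta,q)$.** For each such class, fix disjoint sets $V_1,\dots,V_R\subseteq V\setminus C$ of size $k^4$. They exist because $N=k^7$. There are $2^{O(k^2)}$ classes and $2^{O(k^3)}$ vectors $(d_j)$. Hence, with probability $1-2^{-\Omega(k^4)}$, the conclusion of Lemma 8 holds for every $Y_\Gamma$ and every $(d_j)$.

For an anchored $\omega=(a,p)$ and $U\subseteq V$, let
$$X_U(\omega)=\{a'\in X(\omega):\ T(a',p)\cap U=\emptyset\}.$$
If this is at least half of $X(\omega)$, it is $16$-spread outside $S(\omega)$. There are $2^{O(k^8)}$ triples $(\omega,U,\sigma')$. Hence, with probability $1-e^{-\Omega(k^9)}$, the conclusion of Lemma 7 holds for every such $X_U(\omega)$ and every $\sigma'$.

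Both events hold with probability at least $1-4^{-k}$. Assume that they do.

**Step 4: extension.** Let $\omega=(a,p)\in\Omega''$ be $t$-consistent on $S=S(\omega)$. Put
$$C=S\cup\mathrm{Act}(S),\qquad H=\mathrm{Act}(S)\setminus S.$$
Then $|C|\le2k+1$ and $|H|\le k+1$. Let $\Gamma$ be the class of $\omega$ with this $C$.

Assign a different set $V_j$ to each pair $(v,i)\in H\times[8k]$, with $d_j=z_v+1\le M/4$. Put $d_j=0$ for the unused sets. By Step 3, there are $p'\in Y_\Gamma$ and distinct sites $w_{v,i}\notin C$ such that
$$p'_C=p_C,\qquad p'_{w_{v,i}}-q_{w_{v,i}}=z_v+1.$$
By the definition of $Y_\Gamma$, some $\omega_1=(a_1,p')\in\Gamma$ satisfies $\varphi(\omega_1)\ge\varphi(\omega_\Gamma)\ge\varphi(\omega)$.

The $8k$ sets $U_i=\{w_{v,i}:v\in H\}$ are disjoint, and each $T(a',p')$ meets at most $4k$ of them. Thus, for some $i$, the set $X_{U_i}(\omega_1)$ is at least half of $X(\omega_1)$. Define $\sigma'(v)=w_{v,i}$ for $v\in H$, and $\sigma'(v)=\bot$ for all other $v\notin S$. Step 3 provides $a'\in X_{U_i}(\omega_1)$ with these successors. Moreover, $a'_S=a_S$.

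Put $\omega'=(a',p')$. Then $\omega'\in\Omega'$ and $\varphi(\omega')\ge\varphi(\omega)$. For $\omega'$, the active sites of $V\setminus U_i$ are the former active sites together with $U_i$. Every former active site now has a successor, which gives (C1). The potential is unchanged on $C$ and has the prescribed values on $U_i$, which gives (C2), and (C3) with bound $t+1$. So $\omega'$ is $(t+1)$-consistent on $V\setminus U_i$, and this set contains $T(\omega')$. ∎

### B.4 Completion of the proof

Write $Q=E\setminus Z$ and $\eta=\Pr[G(P)>0]$. We may assume $\eta>8s/M$.

**Symmetrization.** A family $\pi=(\pi_v)_{v\in V}$ of permutations of $[m]$ acts on the literals by permuting the indices at each site. It maps $P(a,p)$ to $P(\pi a,p)$ and preserves the law of $Q$.

Let $n_0=\lfloor1/\eta\rfloor\ge1/(2\eta)$. For families $\pi^1,\dots,\pi^{n_0}$, let $\widehat G(X)$ equal $1$ if $G(\pi^jX)>0$ for some $j$, and $0$ otherwise. This function has a monotone circuit of size $s'\le2n_0s\le M/4$.

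Call $p$ *good* if $\Pr_a[G(P(a,p))>0]\ge\eta/2$. Good potentials have measure at least $\eta/2$. For good $p$ and any $a$, independent uniform families $\pi^j$ give $\widehat G(P(a,p))=1$ with probability at least $1-e^{-1/4}>1/5$. We can therefore fix the families so that
$$\Pr[\widehat G(P)=1\mid p\text{ good}]\ge1/5. \tag{6}$$

**Induction over the gates.** Let $G_1,\dots,G_{s'}$ be the circuit for $\widehat G$, and put $\Omega_0=\Omega$. At gate $j$, apply Lemma 9 with $\Omega'=\Omega_{j-1}$ and $\varphi(\omega)=G_j(P(\omega))$. Take $T(\omega)$ to be the union of the sets $S_i(\omega)$ of its predecessor gates and the scopes of its predecessor bits. Denote the results by $\Omega_j$ and $S_j$. None of these objects depends on $(\beta,q)$.

With probability at least $1-2^{-k}$, part 3 of Lemma 9 holds at every gate. On this event, we claim that
$$\omega\in\Omega_j\text{ is }(s'-j)\text{-consistent on }S_j(\omega)\quad\Longrightarrow\quad G_j(P(\omega))\le G_j(Q). \tag{7}$$
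Indeed, Lemma 9 gives $\omega'\in\Omega_{j-1}$ that is $(s'-j+1)$-consistent on $T(\omega')$ and satisfies $G_j(P(\omega'))\ge G_j(P(\omega))$. Every predecessor of $G_j$ is no larger at $P(\omega')$ than at $Q$: for bits by (5), and for gates by induction. Hence $G_j(P(\omega'))\le G_j(Q)$, proving (7).

**The output.** The complement of $\Omega_{s'}$ has measure at most $2s'8^{-k}\le4^{-k}/2$. Conditioned on $p$ being good, its measure is at most $4^{-k}/\eta\le1/20$. By (6), there is a potential $p$ for which
$$\{a:\ (a,p)\in\Omega_{s'},\ \widehat G(P(a,p))=1\}$$
has density at least $3/20>1/8$. By part 2 of Lemma 9, these points have $S_{s'}(a,p)=\emptyset$, so (7) applies to them.

It follows that $\widehat G(Q)=1$ with probability at least $1-2^{-k}$. A union bound over the $n_0$ copies gives
$$\Pr[G(Q)>0]\ge(1-2^{-k})/n_0\ge\eta-2^{-k}.\qquad∎$$

## Appendix C Proofs of the results in Sections 4 and 5

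**Proof of Theorem 4.** We use a hybrid argument on random boxes. For $0\le h\le D$, let $\mathcal B_h$ have the following interval in coordinate $\mathbf e$:
$$
\begin{cases}
\{c_h(\mathbf e)\},&\text{if }(e_1,\dots,e_h)\text{ is selected},\\
[\,c_{J(\mathbf e)}(\mathbf e)-2/D,\ c_{J(\mathbf e)}(\mathbf e)\,],&\text{otherwise}.
\end{cases}
$$
By (4), $\mathcal B_D$ is contained in the ball of radius $1/D$ around $u^+$, and $\mathcal B_0=\{u^-\}$. Let $\xi_h$ be the probability that $g$ is certified positive on $\mathcal B_h$. It suffices to prove
$$\xi_h\le\xi_{h-1}+|E|^{h-1}\varepsilon,\qquad1\le h\le D, \tag{8}$$
because $\sum_{h=1}^D|E|^{h-1}\le r$.

First condition on the random sets at depths below $h-1$. They determine which nodes of depth $h-1$ are selected. Then condition on all remaining sets except the pairs $(P_\nu,Z_\nu)$ at these selected nodes. Those pairs remain independent, with their original laws.

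Given a subset $X_\nu\subseteq E$ for each such node, form a box as follows. A coordinate $\mathbf e$ below $\nu$ receives the interval
$$\big[\,c_h(\mathbf e)-\tfrac2D\,\mathbf 1[e_h\notin X_\nu],\ c_h(\mathbf e)\,\big]. \tag{9}$$
Every other coordinate receives its interval from $\mathcal B_h$, which is also its interval in $\mathcal B_{h-1}$.

Under the conditioning, this box depends only on the sets $X_\nu$. Indeed, $c_h(\mathbf e)$ involves only nodes of depth at least $h$. For the other coordinates, $J(\mathbf e)\le h-1$ is already determined, and $c_{J(\mathbf e)}(\mathbf e)$ involves only unselected nodes.

Taking $X_\nu=P_\nu$ for all $\nu$ gives $\mathcal B_h$. Taking $X_\nu=E\setminus Z_\nu$ for all $\nu$ gives a box containing $\mathcal B_{h-1}$, because the lower endpoint in (9) is then $c_{h-1}(\mathbf e)$.

Now fix all the sets $X_\nu$ but one. As functions of the remaining set, the lower endpoints and the negated upper endpoints of the $s$ gates form a monotone circuit of size $2s$. To see this, take as predecessors the two signed endpoints of each argument that is a gate, and the controlling bit, if any, of each argument that is an input. Increasing these predecessors shrinks the argument intervals, and hence shrinks their image.

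By hypothesis, replacing one $P_\nu$ by $E\setminus Z_\nu$ therefore lowers the probability of positive certification by at most $\varepsilon$. There are at most $|E|^{h-1}$ replacements. Certification passes to sub-boxes, so (8) follows. ∎

**Proof of Theorem 5.** Set
$$\delta=\frac1{2kDM},\qquad K=\frac{12|E|}\delta=24kD|E|M.$$
At each leaf of the tree, place a neuron $x_{\mathbf e}=u_{\mathbf e}$. At each internal node $\nu$, place a block (3) whose value $x_e$ is the output of the child $\nu e$. Let $f$ be the output of the root block.

There are at most $2r/|E|$ internal nodes, and hence at most $7r$ neurons. Leaf neurons have zero rows in $A_1,A_2$ and a unit row in $B$. All other neurons have the form (2) and a zero row in $B$. Thus $\gamma=0$, $\|B\|_\infty=1$ and $\kappa=K+1$. The bounds on $\kappa$ follow from $kD\le r$ and $|E|\le r$. Since $K\delta=12|E|$, all weights and biases are integers of magnitude at most $K$. By Lemma 1, $f$ is $1$-Lipschitz.

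On $u^+$, every selected leaf has value $1$. Each application of Theorem 2 loses at most $2\delta M=1/(kD)$. By induction, a selected node at depth $h$ has output at least $1-(D-h)/(kD)$. Hence $f(u^+)\ge1-1/k$.

On $u^-$, a leaf with $e_j\in Z_{\mathbf e_{<j}}$ for every $j$ has value $-1$. The same induction, over the nodes all of whose steps lie in the sets $Z$, gives $f(u^-)\le-1+1/k$. This proves part 1.

For part 2, Theorem 3 allows $\varepsilon=16s2^{-k}$ in Theorem 4. A negative point can be certified only if $g(u^-)<0$. The certified accuracy is therefore at most
$$\tfrac12\big(\Pr[g(u^-)>0]+16rs2^{-k}+\Pr[g(u^-)<0]\big)\le\tfrac12+8rs2^{-k}.$$

For part 3, note that $\|\mathsf F_\alpha(0,u)\|_\infty\le1$ on $[-1,1]^r$, so the equilibrium has norm at most $\kappa$. After $\lceil\kappa\ln(k\kappa)\rceil$ iterations, the error is at most $1/k$. Each iteration uses $O(r)$ gates, and part 3 of Lemma 1 gives the certificate. ∎

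**Proof of Corollary 6.** By Theorem 5, certified accuracy $0.51$ at any radius at least $1/D$ requires $s\ge2^k/(800r)$. Part 1 follows from $k\ge r^{1/(61D)}$.

In part 2, we have $\log r=\Theta(\sqrt k\log k)$. Hence $D=\Theta(\log r/\log\log r)$ and $k/\log r\to\infty$.

For part 3, suppose that $|g(u)-f(u)|\le1/2$ at a data point. Then $g$ has the correct sign there, with margin at least $1/2-1/k>1/4$. Its IBP interval at radius $1/D$ lies within $1/4$ of $g(u)$, so the point is certified. Part 2 of Theorem 5 bounds the probability of this event. ∎
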